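# Linear Independence of Heterogeneous Component Classifiers: A Sharp Guarantee for Ensemble Size

Claude

*Autonomous unpublished manuscript*

## Abstract

The size of a weighted ensemble for $m$ class labels can be chosen by requiring that its votes contain $m$ linearly independent vectors with high probability. Bektas and Can gave a formula for this probability, assuming that all classifiers have the same chance $p_k$ of voting inside a $k$-dimensional span. We remove the assumption that the classifiers are alike. The votes may be independent with arbitrary, different distributions, and $p_k$ need only bound the *ensemble average* of the chance of voting in a $k$-dimensional subspace. We prove that the same formula is then a lower bound on the true probability whenever its value is at least $0.999$, the target used in the original study. The bound has no error term, holds for every number of labels and classifiers, and is attained by identical classifiers. It is false for every threshold below $1/2$.

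## 1 Introduction

An ensemble pays for each component classifier in time and memory, so it is useful to know how many components are enough. Bektas and Can [1] approach this question through linear algebra. With $m$ class labels, a vote is a vector in $\mathbb R^m$. If $m$ of the votes on an instance are linearly independent, then some weighting of them reproduces the true label.

Their main result [1, Theorem 2] gives the probability of this event. Suppose that whenever the earlier votes span $k$ dimensions, the next vote falls in their span with probability $p_k$, whichever classifier casts it. Then $n$ votes span $\mathbb R^m$ with probability

$$
P_n(p)=\prod_{k=1}^{m-1}(1-p_k)\ \sum_{t=0}^{n-m}\ \sum_{x_1+\dots+x_{m-1}=t}\ \prod_{k=1}^{m-1}p_k^{x_k},\tag{1}
$$

where the $x_k$ are nonnegative integers. The recommended size is the least $n$ with $P_n(p)\ge0.999$. The authors point out that real classifiers do not share the same $p_k$, and they leave a classifier-level theory to future work.

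We let the votes $S_1,\dots,S_n$ be independent with arbitrary distributions, and assume only that

$$
\frac1n\sum_{i=1}^n\Pr(S_i\in U)\le p_k\quad\text{for every subspace }U\text{ of dimension }k,\qquad 1\le k<m.\tag{2}
$$

An individual classifier may be constant, or may never vote for certain labels.

This study makes two contributions.

1. Under (2), the votes span $\mathbb R^m$ with probability at least $P_n(p)$ whenever $P_n(p)\ge0.999$ (Theorem 4). This is the main result. Identical classifiers following the model of [1] give equality.
2. We compare a heterogeneous ensemble directly with identical classifiers that have its average vote distribution (Theorem 3). This comparison needs no parameters $p_k$.

Section 2 reviews earlier work, Section 3 contains the proofs, and Section 4 gives examples.

## 2 Related Works

The geometric framework is due to Wu and Crestani [3], and Bonab and Can [4] brought it to ensemble classification. A vote has nonnegative coordinates that sum to one, and the ensemble outputs a linear combination of votes. Our proofs use only that votes are nonzero. Throughout, $m\ge2$ and $0\le p_k<1$.

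**Table 1: Symbols**

| Symbol | Meaning |
|---|---|
| $m$, $n$ | Numbers of class labels and of classifiers |
| $S_i$, $\mu_i$ | Vote of classifier $i$ and its distribution |
| $\mu=\frac1n\sum_i\mu_i$ | Average vote distribution |
| $F(\mu_1,\dots,\mu_n)$ | Probability that independent votes with these distributions span $\mathbb R^m$ |
| $\delta_n=1-P_n(p)$ | Failure probability given by (1), equal to $1$ for $n<m$ |
| $\varphi$, $\Phi$ | Standard normal density and distribution function |

The later paper of Bektas and Can [2] keeps the assumption of common $p_k$. The standard argument of exposing one vector at a time shows that (1) is a lower bound if *every* classifier satisfies $\Pr(S_i\in U)\le p_k$. A single constant classifier makes that bound useless, whereas it contributes at most $1/n$ to the left side of (2).

Hoeffding [5] compared the number of successes in unequal independent trials with the binomial of the same mean, and Gleser [6] refined the comparison. Such comparisons are classically linked to negative definite kernels [7, Chapter 7], and we use that link in Theorem 3. For spanning, the required negative definiteness fails in general, and we must identify a range in which it holds.

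For identically distributed samples from a matroid, Kovačević [10, Theorem 5.1] showed that the probability of reaching a given rank is log-concave in the sampling distribution, using the theory of [8, 9]. Our Theorem 1(i) also follows from that theory. Inequality (9) below is Gurvits's capacity bound [11, Theorem 3.5], and we reproduce his argument.

The eigenvalue step in Theorem 1 is the Bochner method of Shenfeld and van Handel [12]. The function $\theta$ used there is suggested by Ehrhard's Gaussian inequality [13], and an induction involving the Gaussian isoperimetric function goes back to Bobkov [14]. We know of no earlier result that gives (1) as a bound under (2).

## 3 A Basis for Comparing Heterogeneous and Identical Classifiers

The argument has three stages.

- Theorem 1 describes what happens when the distributions of two classifiers are averaged.
- Theorems 2 and 3 compare the whole ensemble with identical classifiers, first approximately and then exactly.
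- Theorem 4 combines the two comparisons to obtain (1).

*Definition:* For finite signed Borel measures $\alpha_1,\dots,\alpha_k$ on $\mathbb R^m$, let

$$
F(\alpha_1,\dots,\alpha_k)=\int \mathbf 1[v_1,\dots,v_k\text{ span }\mathbb R^m]\,d\alpha_1(v_1)\cdots d\alpha_k(v_k).
$$

This is symmetric and multilinear. In a list of arguments, $\alpha^j$ denotes $j$ copies of $\alpha$. For $0<z<1$, let

$$
I(z)=\varphi(\Phi^{-1}(z)),\qquad \theta(z)=\frac{I'(z)}{I(z)}=-\frac{\Phi^{-1}(z)}{I(z)}.
$$

Note that $\theta(z)<0$ for $z>1/2$, and that $\theta(z)\to+\infty$ as $z\to0$.

***Lemma 1:*** Let $y,z\in(0,1)$.

(a) $1+\theta(z)(t-z)>0$ for every $t\in[0,1]$.

(b) If $y\ge z$ and $b=1+\theta(z)(y-z)$, then $b\,(\theta(y)b-\theta(z))\le (z-y)/I(z)^2$.

(c) If $y\le z$, then $\dfrac{\theta(y)}{1+\theta(y)(z-y)}-\theta(z)\le (z-y)/I(z)^2$.

*Proof:* Since $I''=-1/I$, the function $I$ is strictly concave. It is nonnegative and lies below its tangent lines, which gives (a). Write $z=\Phi(a)$ and $y=\Phi(x)$, and regard $a$ as fixed.

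(b) Put $h=\Phi(x)-\Phi(a)$ and $\ell=\varphi(a)-ah$. The tangent inequality gives $\ell\ge\varphi(x)$. After multiplication by $\varphi(a)^2$, the claim reads

$$
W(x):=x\ell^2/\varphi(x)-a\ell-h\ge0\qquad(x\ge a).
$$

This holds because $W(a)=0$ and

$$
W'(x)=\frac{\ell^2-\varphi(x)^2+(x\ell-a\varphi(x))^2}{\varphi(x)}\ge0 .
$$

(c) Now put $h=\Phi(a)-\Phi(x)$ and $\ell=\varphi(x)-xh$, so that $\ell\ge\varphi(a)$. The claim reads

$$
W(x):=(h-a\varphi(a))\ell+x\varphi(a)^2\ge0\qquad(x\le a).
$$

Again $W(a)=0$. By the Cauchy–Schwarz inequality,

$$
V:=h\int_x^a t^2\varphi(t)\,dt-\Big(\int_x^a t\varphi(t)\,dt\Big)^2=h\big(h+x\varphi(x)-a\varphi(a)\big)-(\varphi(x)-\varphi(a))^2
$$

is nonnegative. Using $\ell'=-h$, we obtain

$$
-W'(x)=\varphi(x)\ell+h^2-a\varphi(a)h-\varphi(a)^2=V+2\varphi(x)(\ell-\varphi(a))\ge0.\qquad\blacksquare
$$

***Theorem 1:*** Let $R$ be a finite list of probability measures on $\mathbb R^m$, and let $\alpha,\beta$ be probability measures.

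(i) The numbers $a_j=F(R,\alpha^j,\beta^{k-j})$ satisfy $a_ja_0^{j-1}\le a_1^j$ for $2\le j\le k$.

(ii) If $F(R)>1/2$, then $F(R,\alpha-\beta,\alpha-\beta)\le0$.

*Proof:* First suppose that all measures live on a finite set $\Omega\subset\mathbb R^m$. Include the zero vector in $\Omega$ and denote it by $*$. Identify each $e\in\Omega$ with its point mass in $\mathbb R^\Omega$. Let $K\subset\mathbb R^\Omega$ be the space of vectors with coordinate sum zero.

Call a symmetric bilinear form $B$ on $\mathbb R^\Omega$, with entries in $(0,1)$, *admissible* if

$$
B(d,d)\le\theta(z)B(d,*)^2\quad\text{for all }d\in K,\qquad\text{where }z=B(*,*).\tag{3}
$$

We use the standard reverse Cauchy–Schwarz inequality: if a form $B$ has at most one positive eigenvalue and $B(w,w)>0$, then $B(x,x)\le B(x,w)^2/B(w,w)$ for all $x$.

**Step 1: Two consequences of admissibility.** Write $x=s*+\,d$ with $s\in\mathbb R$ and $d\in K$. Lemma 1(a) gives $\theta(z)<1/z$, so (3) implies $B(x,x)\le B(x,*)^2/z$. Thus an admissible form has at most one positive eigenvalue.

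Next, for a probability vector $w$ with $B(w,w)=y$, we claim that

$$
B(d,d)\le\frac{\theta(z)}{1+\theta(z)(y-z)}\,B(d,w)^2\qquad(d\in K).\tag{4}
$$

This is immediate if $\theta=\theta(z)$ is zero. Otherwise, let $M$ be obtained by subtracting $z-1/\theta$ from every entry of $B$. Then $M(d,\cdot)=B(d,\cdot)$ for $d\in K$, and (3) gives $M(x,x)\le\theta M(x,*)^2$ for all $x$. By Lemma 1(a), the number $M(w,w)=(1+\theta(y-z))/\theta$ has the sign of $\theta$.

If $\theta>0$, apply reverse Cauchy–Schwarz to $M$. If $\theta<0$, apply ordinary Cauchy–Schwarz to the positive semidefinite form $-M$. Both give $M(d,d)\le M(d,w)^2/M(w,w)$, which is (4).

**Step 2: Averaging over one vote.** Let $T$ be a symmetric trilinear form such that each $T(e,\cdot,\cdot)$ is admissible and $T(e,e',e'')\ge T(*,e',e'')$ for all $e,e',e''\in\Omega$. We show that $B=T(\nu,\cdot,\cdot)$ is admissible for every probability vector $\nu$. By continuity, assume that all $\nu_e>0$. Put

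$$
z_e=T(e,*,*),\qquad \theta_e=\theta(z_e),\qquad y_e=T(e,\nu,\nu)=B(e,\nu).
$$

Then $z=B(*,*)=\sum_e\nu_ez_e$. Monotonicity and symmetry of $T$ give

$$
y_e\ge\max(z,z_e).\tag{5}
$$

By Step 1,

$$
B(x,x)=\sum_e\nu_eT(e,x,x)\le\sum_e\frac{\nu_e}{y_e}B(e,x)^2 .
$$

Let $D=\operatorname{diag}(\nu_e/y_e)$ and $A=D^{1/2}BD^{1/2}$. The last inequality says $A\preceq A^2$, so $A$ has no eigenvalue in $(0,1)$. The entries of $A$ are positive, and $D^{-1/2}\nu$ is a positive eigenvector with eigenvalue $1$. By the Perron–Frobenius theorem, this eigenvalue is simple and is the largest. Hence $B$ has exactly one positive eigenvalue, and $B(d,d)\le B(d,*)^2/z$.

This proves (3) when $B(d,*)=0$. It remains to show $\tau\le\theta(z)$, where

$$
\tau=\sup\{B(d,d):d\in K,\ B(d,*)=1\}
$$

and the set may be assumed nonempty. A quadratic function bounded above on an affine space attains its supremum, so let $d$ be a maximizer. Stationarity gives $B(d,d')=\tau B(d',*)$ for all $d'\in K$. Taking $d'=e-*$, we find that $u=d+\tau(\nu-*)\in K$ satisfies

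$$
B(u,e)=1+\tau(y_e-z)=:b_e .
$$

Therefore $B(u,u)=\tau B(u,\nu)=\tau\sum_e\nu_eb_e$. Also $B(u,u)=\sum_e\nu_eT(e,u,u)$ and $T(e,u,\nu)=b_e$. Applying (4) to each $T(e,\cdot,\cdot)$ with $w=\nu$ yields

$$
\sum_e\nu_eH_e(\tau,y_e)\ge0,\tag{6}
$$

where

$$
H_e(t,y)=\frac{1+t(y-z)}{1+\theta_e(y-z_e)}\,G_e(t),\qquad G_e(t)=\theta_e-t\big(1+\theta_e(z-z_e)\big).
$$

By Lemma 1(a), the denominator is positive for $y\in[0,1]$, and $G_e$ is strictly decreasing. Differentiation gives

$$
\partial_yH_e(t,y)=-\frac{G_e(t)^2}{(1+\theta_e(y-z_e))^2}\le0.
$$

By (5), inequality (6) therefore remains true with $\max(z,z_e)$ in place of $y_e$.

Suppose that $\tau>\theta(z)$. We claim that for every $e$,

$$
H_e(\tau,\max(z,z_e))<(z-z_e)/I(z)^2.\tag{7}
$$

If $z_e\le z$, the left side equals $\theta_e/(1+\theta_e(z-z_e))-\tau$, and Lemma 1(c) gives (7).

If $z_e>z$, consider $H_e(t,z_e)=(1+t(z_e-z))G_e(t)$. At $t=\theta(z)$, Lemma 1(b) bounds this product by the negative number $(z-z_e)/I(z)^2$. Its first factor is positive there, so its second is negative. As $t$ increases, the first factor increases and the second decreases. This gives (7) again.

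The right sides of (7) have $\nu$-average zero, which contradicts (6). Thus $B$ is admissible.

**Step 3: A smoothed spanning probability.** Fix $0<\eta<1/2$, and set $\psi(0)=1-\eta$ and $\psi(1)=\eta$. For $c=2,\dots,m$ in turn, choose $\psi(c)\in(0,\psi(c-1))$ so small that

$$
g_{c-1}-g_c\le\theta(\psi(c))\,g_c^2,\qquad\text{where }g_c=\psi(c-1)-\psi(c).\tag{8}
$$

This is possible because $\theta(0+)=+\infty$. With $g_0=0$, inequality (8) also holds for $c=1$, by Lemma 1(a). Define $F_\psi$ like $F$, with integrand $\psi(m-\operatorname{rank}(v_1,\dots,v_k))$.

We claim that $B=F_\psi(R,\cdot,\cdot)$ is admissible for every $R$. First let $R$ consist of point masses whose span $U$ has codimension $c$. If $c=0$, both sides of (3) vanish. Otherwise, partition $\Omega\setminus U$ into classes $C$ according to the subspace $U+\mathbb Re$. For $d\in K$, let $d(C)=\sum_{e\in C}d_e$ and $s=\sum_Cd(C)$. Direct expansion gives

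$$
B(d,*)=g_cs,\qquad B(d,d)=(g_{c-1}-g_c)s^2-g_{c-1}\sum_Cd(C)^2 .
$$

So (3) follows from (8). The general claim follows by induction on the number of members of $R$ that are not point masses: for $R=(R',\nu)$, apply Step 2 to $T=F_\psi(R',\cdot,\cdot,\cdot)$.

**Step 4: Limits.** By reverse Cauchy–Schwarz, the positive sequence $F_\psi(R,\alpha^j,\beta^{k-j})$ is log-concave in $j$. Hence it satisfies the inequality in (i). Admissibility also gives

$$
F_\psi(R,\alpha-\beta,\alpha-\beta)\le\theta(F_\psi(R))\,F_\psi(R,\alpha-\beta)^2 .
$$

Both inequalities extend to arbitrary probability measures. Indeed, replace each measure by the empirical measure of a large independent sample. Each of the finitely many values of $F_\psi$ involved is then a V-statistic with bounded kernel, and converges in probability to the original value.

Finally, $|F_\psi-F|\le\eta$ on probability measures. Letting $\eta\to0$ proves (i). It also proves (ii), since $\theta(F_\psi(R))<0$ for small $\eta$. $\blacksquare$

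*Discussion:* Part (ii) says that replacing two classifiers by two copies of their average cannot help, provided the others already span with probability above $1/2$. To use it, we need a first estimate of that probability for a heterogeneous ensemble. The next theorem supplies one whose constants do not depend on $m$ or on the size.

***Theorem 2:*** Let $\nu_1,\dots,\nu_N$ be probability measures with average $\nu$. Put

$$
\varepsilon=1-F(\nu^N),\qquad \Delta_i=F(\nu^N)-F(\nu_i,\nu^{N-1}),\qquad \|\Delta\|^2=\sum_i\Delta_i^2 .
$$

(i) If $\varepsilon\le0.075$, then $F(\nu_1,\dots,\nu_N)\ge1-\varepsilon-20\varepsilon^{3/2}>1/2$.

(ii) If $\varepsilon\le0.001$, then $F(\nu_1,\dots,\nu_N)\ge1-\varepsilon-2.5\|\Delta\|^2$.

*Proof:* We begin with the bound of Gurvits [11]:

$$
F(\nu_1,\dots,\nu_N)\ge\inf\Big\{F(w^N):\ w=\tfrac1N\textstyle\sum_it_i\nu_i,\ \ t_i>0,\ \ \prod_it_i=1\Big\}.\tag{9}
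$$

To derive it, define

$$
c_k=\inf_{t_1,\dots,t_k>0}\frac{F\big((\sum_{i\le k}t_i\nu_i)^k,\nu_{k+1},\dots,\nu_N\big)}{t_1\cdots t_k}.
$$

Fix $k\ge2$ and $t_1,\dots,t_{k-1}$. As a function of $t=t_k$, the numerator is $q(t)=\sum_j\binom kja_jt^j$, where $a_1$ is the numerator for $c_{k-1}$. By homogeneity, the $a_j$ satisfy Theorem 1(i). If $a_0>0$, it follows that $q(t)\le a_0(1+ta_1/a_0)^k$. Taking $t=a_0/((k-1)a_1)$, or $t\to\infty$ if $a_1=0$, gives

$$
\inf_{t>0}\frac{q(t)}t\le\frac{k^k}{(k-1)^{k-1}}\,a_1 .
$$

If $a_0=0$, the same bound follows from $t\to0$. Thus $c_k\le k^k(k-1)^{1-k}c_{k-1}$. Multiplying gives $c_N\le N^Nc_1$, which is (9).

Now draw $N$ independent pairs $(J_u,X_u)$, where $J_u$ is uniform on $\{1,\dots,N\}$ and $X_u$ has conditional distribution $\nu_{J_u}$. Let $A$ be the event that the $X_u$ span. Then $\Pr(A^c)=\varepsilon$ and $\Delta_i=\Pr(A^c\mid J_1=i)-\varepsilon$.

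In (9), write $t_i=e^{\sigma\lambda_i}$ with $\sigma\ge0$, $\sum_i\lambda_i=0$ and $\|\lambda\|=1$. With $L=\sum_u\lambda_{J_u}$, we have $F(w^N)=\mathbb E[\mathbf 1_Ae^{\sigma L}]$ and

$$
\mathbb EL=0,\qquad \mathbb EL^2=1,\qquad \mathbb EL^4=\sum_i\lambda_i^4+3\,\frac{N-1}N\le4,\qquad \mathbb E[L\mathbf 1_{A^c}]=\langle\lambda,\Delta\rangle .
$$

Put $\xi=\sqrt2\,\varepsilon^{3/4}$. Hölder's inequality gives $\mathbb E[|L|\mathbf 1_{A^c}]\le\xi$ and $\mathbb E|L|\ge(\mathbb EL^2)^{3/2}/(\mathbb EL^4)^{1/2}\ge1/2$. These bounds hold for every such $\lambda$, and $\sum_i\Delta_i=0$. Hence

$$
\|\Delta\|\le\xi,\qquad \mathbb E[|L|\mathbf 1_A]\ge M:=\tfrac12-\xi .
$$

The function $\kappa(s)=s^2/(2+s)$ is increasing and convex on $[0,\infty)$, and $e^x\ge1+x+\kappa(|x|)$ for all real $x$. For $x=-s\le0$, this is the familiar inequality $e^{-s}\ge(2-s)/(2+s)$. Jensen's inequality gives

$$
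\mathbb E[\mathbf 1_Ae^{\sigma L}]\ge1-\varepsilon-\sigma\|\Delta\|+\kappa(\sigma M).
$$

For $0\le\rho<1$, we have $\sup_{s\ge0}(\rho s-\kappa(s))=2\rho^2/(1+\sqrt{1-\rho})^2$. In both cases of the theorem $\xi<M$, so we may take $\rho=\|\Delta\|/M$ and obtain

$$
F(\nu_1,\dots,\nu_N)\ge1-\varepsilon-\frac{2\|\Delta\|^2}{M^2\big(1+\sqrt{1-\xi/M}\big)^2}.
$$

In case (i), $\xi\le0.203$, so the coefficient of $\|\Delta\|^2$ is below $10$. Moreover $\|\Delta\|^2\le2\varepsilon^{3/2}$ and $\varepsilon+20\varepsilon^{3/2}<0.49$. In case (ii), $\xi\le0.008$, so the coefficient is below $2.1$. $\blacksquare$

*Discussion:* Heterogeneity can increase a small failure probability only by a term of higher order. Combining this estimate with Theorem 1(ii) removes that term.

***Theorem 3:*** Let $\mu_1,\dots,\mu_n$ have average $\mu$. If $F(\mu^{n-2})\ge0.99$, then

$$
F(\mu_1,\dots,\mu_n)\ge F(\mu^n).
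$$

*Proof:* For $0\le t\le1$, let $\nu_i=\mu+t(\mu_i-\mu)$. These measures have average $\mu$. Let $R_{ij}$ be their list with $\nu_i$ and $\nu_j$ removed. The average $\nu$ of $R_{ij}$ satisfies $\nu\le\frac n{n-2}\mu$ as measures. Integrating the indicator of failure gives

$$
1-F(\nu^{n-2})\le\Big(\frac n{n-2}\Big)^{n-2}\big(1-F(\mu^{n-2})\big)\le\frac{e^2}{100}<0.075 .
$$

Theorem 2(i) gives $F(R_{ij})>1/2$ for every pair $i<j$ and every $t$.

Since $\mu_i-\mu=\frac1n\sum_j(\mu_i-\mu_j)$, multilinearity gives

$$
\frac d{dt}F(\nu_1,\dots,\nu_n)=\frac1n\sum_{i<j}F(R_{ij},\mu_i-\mu_j,\nu_j-\nu_i)=-\frac tn\sum_{i<j}F(R_{ij},\mu_i-\mu_j,\mu_i-\mu_j).
$$

This is nonnegative by Theorem 1(ii). Compare $t=0$ with $t=1$. $\blacksquare$

*Discussion:* In this range, identical classifiers are the worst among all independent ensembles with a given average distribution. The hypothesis asks for two spare classifiers, however, so it says nothing when $n=m$, for example. The next lemma shows that formula (1) provides the spare classifiers unless $n-m$ is small.

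***Lemma 2:*** Suppose $\delta_n\le0.001$. Put $r=n-m$ and $\Lambda=\sum_kp_k$.

(a) If $r\ge40$, then $\delta_{n-2}\le0.01$.

(b) If $r<40$, then $\Lambda\delta_{n-1}\le0.08$.

*Proof:* Both claims are trivial if $\Lambda=0$, so assume $\Lambda>0$. Let $Y=\sum_kY_k$, where the $Y_k$ are independent and $\Pr(Y_k=x)=(1-p_k)p_k^x$ for $x\ge0$. Formula (1) says that $\delta_n=\Pr(Y>r)$. Write $\pi_t=\Pr(Y=t)$.

Let $Q=\sum_kp_kE_k$, with independent exponential variables $E_k$ of mean one. The multinomial theorem gives $t!\,\pi_t=\pi_0\,\mathbb EQ^t$. Moments are log-convex, so

$$
\Lambda_t:=(t+1)\pi_{t+1}/\pi_t
$$

is nondecreasing in $t$, with $\Lambda_0=\Lambda$.

(a) Suppose $\delta_{n-2}>0.01$, and let $x=\pi_r/\pi_{r-1}$. Then

$$
\pi_{r-1}(1+x)>0.009,\qquad \frac r{r+1}\,x^2\pi_{r-1}\le\pi_{r+1}\le0.001 .
$$

Thus $x^2/(1+x)<41/360$, which forces $x<0.4$ and $\pi_{r-1}>0.006$. For the eight values $r-8\le t\le r-1$,

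$$
\frac{\pi_{t-1}}{\pi_t}=\frac t{\Lambda_{t-1}}\ge\frac t{rx}\ge2 .
$$

Hence $\pi_{r-9}>256\cdot0.006>1$, which is impossible.

(b) If $\Lambda\ge r+1$, then $\pi_0\le\dots\le\pi_{r+1}\le\delta_n$, and so $1\le(r+2)\delta_n<1$. Therefore $\Lambda<r+1$. Since $\Lambda\pi_r\le(r+1)\pi_{r+1}$, we get

$$
\Lambda\delta_{n-1}=\Lambda\delta_n+\Lambda\pi_r\le2(r+1)\delta_n\le0.08.\qquad\blacksquare
$$

***Theorem 4 (main result):*** Let $S_1,\dots,S_n$ be independent nonzero random vectors in $\mathbb R^m$ satisfying (2). If $P_n(p)\ge0.999$, then

$$
\Pr(\text{the ensemble has }m\text{ linearly independent votes})\ \ge\ P_n(p).
$$

*Proof:* The variables $Y_k$ of Lemma 2 increase stochastically with $p_k$, so lowering $p_k$ can only raise $P_n(p)$. We may therefore take $p_k=\sup_{\dim U=k}\mu(U)$. In particular, $p_1\le\dots\le p_{m-1}$.

As in Theorem 2, draw independent pairs $(J_u,X_u)$, with $J_u$ uniform on $\{1,\dots,n\}$ and $X_u$ drawn from $\mu_{J_u}$. Let $\rho_u$ be the rank of $X_1,\dots,X_u$. Since votes are nonzero, $\rho_1=1$. Define $\varepsilon$ and $\Delta$ as in Theorem 2 for $\mu_1,\dots,\mu_n$.

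Consider the Markov chain on $\{1,\dots,m\}$ that stays at $k<m$ with probability $p_k$, otherwise moves to $k+1$, and stops at $m$. Let $f_t(k)$ be the probability that, started at $k$, it is still below $m$ after $t$ steps. Then $f_t$ is nonincreasing in $k$, and $f_t(1)=\delta_{t+1}$. By (2),

$$
\mathbb E\big[f_t(\rho_{u+1})\mid\text{the first }u\text{ pairs}\big]\le f_{t+1}(\rho_u).\tag{10}
$$

Iterating gives

$$
\mathbb E[f_t(\rho_u)\mid J_1=i]\le\delta_{t+u}\qquad(u\ge1,\ t\ge0).\tag{11}
$$

With $t=0$, this shows that $1-F(\mu^u)\le\delta_u$. In particular, the gap $s=\delta_n-\varepsilon$ lies in $[0,0.001]$.

**Case 1: $n-m\ge40$.** Lemma 2(a) gives $F(\mu^{n-2})\ge0.99$. By Theorem 3, $F(\mu_1,\dots,\mu_n)\ge1-\varepsilon\ge P_n(p)$.

In the other two cases we prove

$$
\|\Delta\|^2\le0.4\,s.\tag{12}
$$

Theorem 2(ii) then gives $F(\mu_1,\dots,\mu_n)\ge1-\varepsilon-s=P_n(p)$. We will use the following fact, obtained by summing $(a-x_i)(x_i+b)\ge0$: for $x\in\mathbb R^n$,

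$$
\textstyle\sum_ix_i=0\ \text{ and }\ -b\le x_i\le a\ \text{ for all }i\quad\Longrightarrow\quad\|x\|^2\le nab.\tag{13}
$$

**Case 2: $n\le400$.** Clearly $\Delta_i\ge-\varepsilon$, and (11) gives $\Delta_i\le s$. By (13), $\|\Delta\|^2\le n\varepsilon s\le0.4\,s$.

**Case 3: $n>400$ and $n-m<40$.** We split the gap at the midpoint $l=\lceil n/2\rceil$. Put

$$
Z=f_{n-l}(\rho_l),\qquad D=Z-\Pr(\rho_n<m\mid\text{the first }l\text{ pairs}).
$$

By (10), $0\le D\le1$. The numbers $s_1=\delta_n-\mathbb EZ$ and $s_2=\mathbb ED$ are nonnegative, and $s_1+s_2=s$. We have $\Delta=\Delta'-\Delta''$, where

$$
\Delta'_i=\mathbb E[Z\mid J_1=i]-\mathbb EZ,\qquad \Delta''_i=\mathbb E[D\mid J_1=i]-\mathbb ED .
$$

Both vectors have coordinate sum zero.

*The vector $\Delta'$.* By (11), $\Delta'_i\le s_1$. For a lower bound, note that $m-l\ge n/2-40\ge0.4n$. Since the $p_k$ are nondecreasing, $p_l\le\Lambda/(m-l)\le2.5\Lambda/n$.

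Let $\rho'$ be the rank of $X_2,\dots,X_l$. It is independent of $(J_1,X_1)$, and $\rho_l\in\{\rho',\rho'+1\}$. Given $X_2,\dots,X_l$, the event $\rho_l=\rho'$ has probability at most $p_l$. Therefore

$$
\mathbb E[Z\mid J_1=i]\ge\mathbb Ef_{n-l}(\rho'+1),\qquad \mathbb EZ\le\mathbb Ef_{n-l}(\rho'+1)+p_l\,\mathbb Ef_{n-l}(\rho').
$$

As $\rho'$ is distributed like $\rho_{l-1}$, inequality (11) gives $\mathbb Ef_{n-l}(\rho')\le\delta_{n-1}$. By Lemma 2(b),

$$
\Delta'_i\ge-p_l\,\delta_{n-1}\ge-0.2/n .
$$

Now (13) gives $\|\Delta'\|^2\le0.2\,s_1$.

*The vector $\Delta''$.* Let $\lambda$ be a unit vector with coordinate sum zero. Put $L=\sum_{u\le l}\lambda_{J_u}$ and $x=l/n\ge1/2$. Since $D$ is symmetric in the first $l$ pairs, $\mathbb E[LD]=x\langle\lambda,\Delta''\rangle$. Also $\mathbb EL^4\le x+3x^2$ and $\mathbb ED^{4/3}\le s_2$. Hölder's inequality gives

$$
\langle\lambda,\Delta''\rangle\le(x^{-3}+3x^{-2})^{1/4}s_2^{3/4}\le20^{1/4}s_2^{3/4}.
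$$

Since $s_2\le0.001$, it follows that $\|\Delta''\|^2\le\sqrt{20s_2}\;s_2\le0.15\,s_2$.

Finally, the triangle and Cauchy–Schwarz inequalities give

$$
\|\Delta\|^2\le\big(\sqrt{0.2\,s_1}+\sqrt{0.15\,s_2}\big)^2\le0.35\,s,
$$

which proves (12). $\blacksquare$

*Discussion:* Identical classifiers that follow the model of [1] give equality. To see that they satisfy (2), suppose the votes are i.i.d. and every $k$-dimensional span of initial votes almost surely has mass $p_k$. These spans are nested, so $p_k$ is nondecreasing. If $\mu(U)>0$, let $U'\subseteq U$ be a minimal subspace with the same mass. The first $\dim U'$ votes span $U'$ with positive probability. Hence $\mu(U)=p_{\dim U'}\le p_{\dim U}$.

Consequently, for every target of at least $0.999$, the size computed from (1) suffices for all independent ensembles satisfying (2). Whenever the model of [1] is realized by i.i.d. votes, no smaller size has this property. For lower targets, Theorem 2(i) and (11) still give the bound $P_n(p)-20\delta_n^{3/2}$ as long as $P_n(p)\ge0.925$.

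The theorem can also be applied conditionally. For example, classifiers trained separately with independent random seeds cast independent votes once the training data and the instance are fixed. If (2) holds for these conditional distributions, then the conclusion holds conditionally, and hence unconditionally.

## 4 Numerical Examples

### 4.1 Setup

The values below are calculated from (1); no datasets are involved. Take $N\ge m$ vote vectors, any $m$ of which are linearly independent, and let every classifier choose one of them uniformly. This realizes the model of [1] with $p_k=k/N$. The case $N=m$ includes classifiers that vote for a uniformly random label.

### 4.2 Results

Table 2 lists the least $n$ with $P_n(p)\ge0.999$. By Theorem 4, each size suffices for every independent ensemble satisfying (2). The uniform ensemble above shows that none can be reduced.

**Table 2: Exact worst-case ensemble sizes for the target $0.999$**

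| Class labels $m$ | $p_k=k/m$ | $p_k=k/1000$ |
|---:|---:|---:|
| 2 | 11 | 2 |
| 4 | 29 | 5 |
| 8 | 68 | 9 |
| 16 | 150 | 18 |

Some threshold on $P_n(p)$ is necessary. Let $m\ge3$ and $n=2m$. Let $m+2$ classifiers cast the same fixed vote, and let the other $m-2$ vote independently and uniformly on the simplex. The rank is at most $m-1$, so the true probability is zero. Yet (2) holds with $p_k=(m+2)/(2m)$ for all $k$, and by the central limit theorem,

$$
P_n(p)=\Pr\Big(\operatorname{Bin}\big(2m-1,\tfrac{m-2}{2m}\big)\ge m-1\Big)\longrightarrow\frac12\qquad(m\to\infty).
$$

Thus $0.999$ cannot be replaced in Theorem 4 by any number below $1/2$.

Independence cannot simply be dropped either. If all classifiers copy one vote drawn uniformly from the simplex, then (2) holds with every $p_k=0$, but the rank is one.

## 5 Conclusion & Future Work

Formula (1) was derived for interchangeable classifiers. At the confidence level for which it was proposed, it is a sharp lower bound for all independent ensembles whose average vote distribution obeys the dependence probabilities $p_k$. Heterogeneity therefore requires no additional classifiers.

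The smallest valid threshold lies between $1/2$ and $0.999$, and we have not determined it. Condition (2) bounds the mass of every subspace, whereas the algorithm in [1] measures average frequencies of dependence, so certifying (2) from a data stream is a separate problem. As in [1], the guarantee concerns the rank of the votes on an instance. Its relation to the accuracy of weights learned across many instances remains to be understood.

## References

[1] E. Bektas and F. Can. Leveraging linear independence of component classifiers: Optimizing size and prediction accuracy for online ensembles. arXiv:2308.14175, 2023.

[2] E. Bektas and F. Can. Ensemble performance through the lens of linear independence of classifier votes in data streams. arXiv:2511.21465, 2025.

[3] S. Wu and F. Crestani. A geometric framework for data fusion in information retrieval. *Information Systems* 50, 2015.

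[4] H. Bonab and F. Can. Less is more: A comprehensive framework for the number of components of ensemble classifiers. *IEEE Transactions on Neural Networks and Learning Systems* 30, 2019.

[5] W. Hoeffding. On the distribution of the number of successes in independent trials. *Annals of Mathematical Statistics* 27, 1956.

[6] L. J. Gleser. On the distribution of the number of successes in independent trials. *Annals of Probability* 3, 1975.

[7] C. Berg, J. P. R. Christensen and P. Ressel. *Harmonic Analysis on Semigroups*. Springer, 1984.

[8] N. Anari, S. Oveis Gharan and C. Vinzant. Log-concave polynomials I: Entropy and a deterministic approximation algorithm for counting bases of matroids. *Duke Mathematical Journal* 170, 2021.

[9] P. Brändén and J. Huh. Lorentzian polynomials. *Annals of Mathematics* 192, 2020.

[10] M. Kovačević. Maximum probability of independence in transitive matroids. arXiv:2605.23291, 2026.

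[11] L. Gurvits. On multivariate Newton-like inequalities. arXiv:0812.3687, 2008.

[12] Y. Shenfeld and R. van Handel. Mixed volumes and the Bochner method. *Proceedings of the American Mathematical Society* 147, 2019.

[13] A. Ehrhard. Symétrisation dans l'espace de Gauss. *Mathematica Scandinavica* 53, 1983.

[14] S. G. Bobkov. An isoperimetric inequality on the discrete cube, and an elementary proof of the isoperimetric inequality in Gauss space. *Annals of Probability* 25, 1997.
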